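# Learning Concave Inseparable Priorities at the Separable Query Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Flanigan and Si identify two ways in which pairwise comparisons can misrepresent a person with several priorities. Local comparisons can erase priorities that concern a whole decision rule, and internal conflict can corrupt the answers. We give one learner that handles both problems when the priorities are unknown Lipschitz concave functions of a rule's average outcomes, as egalitarianism and proportionality are.

The learner asks the person to compare two ways of deciding a random list of cases, which we call a *docket*. We assume that she applies her priorities to the docket shown and answers clear comparisons reliably. Her answers under conflict or indifference may be adversarial. With $K$ outputs per case, $O(K\log|\Pi|/\epsilon^2)$ comparisons yield a randomized rule within $2\epsilon$ of the best rule in any finite class $\Pi$, provided her conflict threshold is at most of order $\epsilon/(\sqrt K\log(K/\epsilon))$. The docket length does not depend on $\Pi$ or on the number of possible cases.

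For two outputs and large classes, this query count is optimal even for one separable priority reported without noise. For two outputs, the condition on the conflict threshold is also necessary, up to its logarithmic factor. Under logistic responses of known temperature, we show that comparisons changing a single decision suffice, at every conflict threshold, up to an additive loss from indifference.

## 1 Introduction

Consider learning how a person wants donated food to be allocated. The usual method shows her one donation and two recipients, and asks who should get it. If she is an egalitarian, the right answer depends on who receives the other donations. If she also cares about waste, her priorities may disagree, and a forced answer may reflect neither.

Flanigan and Si [2026] formalize these difficulties as *inseparability* and *latent indecision*. They prove that local comparisons cannot identify certain inseparable priorities, and their simulations show that forced answers under indecision distort learning. They treat the two difficulties separately and leave the design of richer queries open. Their proposed remedy, priority-aware learning, begins by obtaining the priorities' utility functions from the person.

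We ask whether that first step is needed. Can comparisons alone produce a good rule when the priorities are unknown and inseparable, and when behavior under indecision is unknown too? If so, how many more comparisons does this take than in the separable case?

**Contribution I: Docket Comparisons (Section 2).** A docket comparison displays a list of cases decided in two ways. We consider priorities that are Lipschitz concave functions of $g$ average outcomes. The learner knows neither these functions nor which outcomes they concern. We assume that the person evaluates the docket as a decision task of its own, and that she usually answers correctly when the comparison clears her thresholds.

**Contribution II (Section 3).** Our main result, Theorem 3.1, finds a randomized rule with regret $2\epsilon$ against any finite class $\Pi$ using $O(K\log|\Pi|/\epsilon^2)$ comparisons. This count does not depend on $g$ or on the number of priorities. The theorem needs no noise model and allows arbitrary answers under indecision, as long as $\epsilon$ exceeds the conflict threshold by a factor of order $\sqrt K\log(K/\epsilon)$. Theorem 3.6 treats logistic responses of known temperature. There, changing one decision in a docket of length $O(K\log(2g)/\epsilon^2)$ is enough, and conflict imposes no accuracy floor, though indifference does.

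**Contribution III (Section 4).** We prove three limits, each for two outputs. The query count is optimal for classes of size at least $\mathrm{poly}(1/\epsilon)$, even with one separable priority and exact answers. Thus concave inseparability and pluralism do not raise the worst-case order of the number of comparisons. Regret proportional to the conflict threshold is unavoidable in general, and noiseless conflict reports can even hide a rule that is better on *every* priority for exponentially many queries. Finally, when $g$ is large, dockets must have length $\Omega(\log g/\epsilon^2)$.

### 1.1 Related Work

**Rule-Level Objectives (Contribution I).** The priority model, the latent states and our examples come from Flanigan and Si [2026]. Interactive optimization of an unknown concave utility over known criteria goes back to Geoffrion, Dyer and Feinberg [1972]. Hiranandani et al. [2021] optimize black-box classification metrics, using numerical evaluations, known basis functions and smoothness. Agrawal, Devanur and Li [2016] obtain logarithmic dependence on the policy class for concave objectives, but they know the objective and observe the outcome vectors. Our learner observes only comparisons.

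**Optimization from Comparisons (Contribution II).** The closest query format we know of is that of Zhang and Ying [2025], who compare batches of trajectories under an unknown link function. They score a batch by its average return, assume a smooth link and value function, and prove convergence to a stationary policy. We allow nonsmooth functions of the whole batch and adversarial answers, and our guarantee is global.

General methods for convex optimization from comparisons have query counts polynomial in the dimension [Jamieson, Nowak and Recht 2012; Saha, Koren and Mansour 2021; Richtárik and Mahran 2026]. Since our outcome statistics are unknown, the dimension in a direct application would be $|\Pi|$ or the number of case-output pairs.

Several ingredients are borrowed. Exponential weights and exploration bonuses follow Auer et al. [2002]. Extracting linear information from the sign of a random sum is the idea behind one-bit compressed sensing [Plan and Vershynin 2013]. Our final tournament follows Ajtai et al. [2009]. The new step is Lemma 3.3, which shows that the signal survives both nonsmoothness and arbitrary answers under conflict.

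**Lower Bounds (Contribution III).** Theorem 4.1 uses a strong data-processing inequality, a standard tool for problems with limited communication [Hadar et al. 2019]. Theorem 4.3 adapts the familiar fact that a small sample cannot represent many sets at once [Li, Long and Srinivasan 2001].

## 2 Model

A decision task has a finite set $\mathcal X$ of cases, a distribution $\mathcal D$ on $\mathcal X$ that the learner can sample, and outputs $[K]$, where $K\ge2$. A case with fewer feasible outputs can list one several times. A *rule* is a map $F:\mathcal X\to[K]$. A *randomized rule* $p$ chooses $y$ at $x$ with probability $p(y\mid x)$.

Throughout, $\|\cdot\|$ is the maximum norm and logarithms are natural. The symbols $c$, $C$ and $C_i$ denote positive absolute constants.

### 2.1 Priority Model

**Definition 2.1 (Concave Priority Model).** Let $\psi:\mathcal X\times[K]\to[0,1]^g$ list $g$ outcome statistics, and put
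$$\mu(p)=\mathbb E_{x\sim\mathcal D,\;y\sim p(\cdot\mid x)}\,\psi(x,y).$$
Priority $j\in[m]$ has utility $u_j(p)=W_j(\mu(p))$, where $W_j:\mathbb R^g\to\mathbb R$ is concave and 1-Lipschitz for $\|\cdot\|$. The weights $\omega_j\ge0$ sum to one. We write $W=\sum_j\omega_jW_j$ and $U(p)=W(\mu(p))$. For a finite class $\Pi$ of at least two rules,
$$\operatorname{Regret}(p)=\max_{F\in\Pi}U(F)-U(p).$$

The learner knows an upper bound on $g$. It does not know $\psi$, $m$, the $W_j$ or the weights. At each $z$ we fix a supergradient $\theta(z)$ of $W$, so that
$$\|\theta(z)\|_1\le1,\qquad W(z')\le W(z)+\langle\theta(z),z'-z\rangle\quad\text{for all }z'.\tag{1}$$

**Example 2.2.** The inseparable priorities studied by Flanigan and Si fit this definition as follows.

- *Egalitarianism* is $\min_i z_i$, where $z_i\in[0,1]$ is recipient $i$'s average benefit.
- *Proportionality* is $-\frac14\sum_i(z_i-\alpha_i)^2$, for disjoint groups whose shares $z_i$ and targets $\alpha_i$ each sum to at most one. It is concave and 1-Lipschitz on the feasible shares, and so extends to such a function on $\mathbb R^g$.
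- *Equal treatment* of disjoint pairs of equally likely counterparts is covered by regarding each pair as one case with $K^2$ outputs. The statistic records whether the two decisions correspond.

A separable priority with local scores in $[0,1]$ is a single coordinate of $\mu(p)$.

### 2.2 Docket Comparisons

**Definition 2.3 (Docket Comparison Query).** A query of length $k$ is a triple $q=(y,y';x)$ with $x\in\mathcal X^k$ and $y,y'\in[K]^k$. Put $\hat\mu(x,y)=\frac1k\sum_i\psi(x_i,y_i)$. The evidence from priority $j$, the *decisiveness*, and the *valence* are
$$\Delta_j(q)=k\big[W_j(\hat\mu(x,y))-W_j(\hat\mu(x,y'))\big],\qquad \kappa(q)=\sum_j\omega_j\Delta_j(q),\qquad r(q)=\sum_j\omega_j|\Delta_j(q)|.$$

The factor $k$ measures evidence in units of one case, as in Flanigan and Si's simulations. Changing one decision changes each $\Delta_j$ by at most one. Because all decisions in the docket are displayed, no aggregation over background rules is required.

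The definition assumes that the person applies her priorities to the cases in front of her. Remark 3.4 gives a version of the main theorem without this assumption.

### 2.3 Query Response Model

In Flanigan and Si's model, the person is *indifferent* if $r<\tau_r$. Otherwise she is *conflicted* if $|\kappa|<\tau_\kappa r$, and decisive if not. Here $\tau_\kappa\in[0,1]$. Their *baseline* response model reports indifference whenever it occurs. On other queries it has
$$\Pr(\succ)=h\big(\beta(\kappa-\tau_\kappa r)\big),\qquad \Pr(\prec)=h\big(\beta(-\kappa-\tau_\kappa r)\big),\tag{2}$$
and reports conflict with the remaining probability. The link $h$ is a continuous, strictly increasing, symmetric distribution function, and $\beta>0$.

Our main theorem needs much less. Record the answer as $A=1$ for $\succ$, $A=-1$ for $\prec$, and $A=0$ for anything else.

**Definition 2.4 (Reliability).** The person is *$(\tau,\sigma,\zeta)$-reliable* if, whenever
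$$|\kappa(q)|>\tau\,r(q)+\sigma,$$
she answers $A=\operatorname{sign}\kappa(q)$ with probability at least $1-\zeta$, conditionally on everything that has happened so far. All other answers are unrestricted and may depend on the history.

The baseline model is reliable with $\tau=\tau_\kappa$ and $\sigma=\max\{\tau_r,\,h^{-1}(1-\zeta)/\beta\}$. Indeed, a query that satisfies the displayed inequality is latently decisive and is answered correctly with probability at least $h(\beta\sigma)$. The same argument covers their four forced-choice behaviors: Correct, 50/50, Lexicographic and Self-similarity.

## 3 Learning under Inseparability and Indecision

### 3.1 Technical Setup

The learner keeps a draft rule. Most of each docket is decided by the draft, which shows the person who is currently well or badly served. The remaining cases, which we call the *bundle*, are decided at random in two ways. Her answer is then credited to the individual decisions in the bundle.

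Given $\epsilon\in(0,1)$ and upper bounds on $g$ and $\sigma$, set
$$\Lambda=C_1\log\frac K\epsilon,\qquad n=\Big\lceil \frac{C_2K}{\epsilon^2}\Big(\log(2g)+\Lambda(\epsilon^{-2}+\sigma^2)\Big)\Big\rceil,\qquad k=\Big\lceil\frac{16n}\epsilon\Big\rceil,$$
$$\eta=\frac{\epsilon}{4000K},\qquad T=\Big\lceil\frac{C_3K\log|\Pi|}{\epsilon^2}\Big\rceil,\qquad B=\Big\lceil\frac{600\sqrt K}{\epsilon}\Big\rceil.$$
The constants $C_1,C_2,C_3$ are taken sufficiently large, in that order.

**Algorithm 1.** Start with $S(F)=0$ for every $F\in\Pi$. For $t=1,\dots,T$:

1. Let $\lambda_t(F)\propto\exp(\eta S(F))$, and let $p_t(a\mid x)=\sum_F\lambda_t(F)\mathbf 1\{F(x)=a\}$.
2. Draw $x_1,\dots,x_k$ independently from $\mathcal D$.
3. For $i\le n$, draw $y_i$ and $y_i'$ independently and uniformly. For $i>n$, draw $y_i\sim p_t(\cdot\mid x_i)$ independently and set $y_i'=y_i$.
4. Ask $(y,y';x)$ and receive $A_t$. Add $(KA_t/\sqrt n)\cdot\#\{i\le n:y_i=F(x_i)\}$ to each $S(F)$.

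Then sample $B$ of the drafts $p_1,\dots,p_T$ uniformly with replacement. Let each decide one common, fresh list of $k$ cases. Compare every pair, awarding an answer of $0$ to either side, and return a draft with the most wins.

### 3.2 What can be learned if only clear answers are trusted?

**Theorem 3.1 (Main Theorem).** *Fix any concave priority model, finite class $\Pi$, and $\epsilon\in(0,1)$. Suppose the person is $(\tau,\sigma,\zeta)$-reliable on docket comparisons, with*
$$\tau\le\frac{c\,\epsilon}{\sqrt K\log(K/\epsilon)},\qquad \zeta\le\frac{c\,\epsilon^2}K.$$
*Algorithm 1 asks $O(K\log|\Pi|/\epsilon^2)$ queries, each of length*
$$k=O\Big(\frac K{\epsilon^3}\Big(\log(2g)+(\epsilon^{-2}+\sigma^2)\log\frac K\epsilon\Big)\Big).$$
*With probability at least $3/4$, it returns a randomized rule with regret at most $2\epsilon$.*

If clear comparisons are answered correctly only with probability $2/3$, taking the majority of $O(\log(K/\epsilon))$ repetitions supplies the required $\zeta$.

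The main difficulty is that the adversary controls the answers near $\kappa=0$, which is where a comparison is most sensitive to each decision. We also have no normal approximation for $\kappa$, since it is an unknown nonsmooth function of many statistics. In its place we use an elementary fact, a weak form of the 123 theorem of Alon and Yuster [1995].

**Lemma 3.2.** *If $Z,Z'$ are independent and identically distributed, $s>0$, and $J$ is a positive integer, then*
$$\Pr(|Z-Z'|\le Js)\le(2J+1)\Pr(|Z-Z'|\le s).$$

*Proof.* Let $a_i=\Pr(is\le Z<(i+1)s)$. The left side is at most $\sum_{|i-j|\le J}a_ia_j\le(2J+1)\sum_ia_i^2$. Also $\sum_ia_i^2\le\Pr(|Z-Z'|\le s)$. ∎

The next lemma says that every substantially better rule gains on the draft in expectation.

**Lemma 3.3 (Signal Lemma).** *Under the hypotheses of Theorem 3.1, generate a query by steps 2 and 3 from any randomized rule $p$. For a rule $F$, let*
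$$L=K\sum_{i\le n}\big(\mathbf 1\{y_i=F(x_i)\}-p(y_i\mid x_i)\big).$$
*If $U(F)-U(p)\ge\epsilon$, then $\mathbb E[AL]\ge\epsilon\sqrt n/100$.*

*Proof sketch.* The valence is typically at most $\sqrt{n\Lambda}$, so unreliable answers lie in a band $|\kappa|\le w$. Replace the answer by a smooth approximation of $\operatorname{sign}\kappa$ across this band. Discrete integration by parts and concavity then give a signal of order $\epsilon n/w$ times the probability of the band's central half.

The adversary can remove only about $\sqrt{Kn\Lambda}$ times the probability of the whole band. Lemma 3.2 shows that these two probabilities are comparable, and that they are $\Omega(w/\sqrt n)$. The signal therefore wins when $w$ is a small multiple of $\epsilon\sqrt{n/(K\Lambda)}$. ∎

Full proofs of Lemma 3.3 and Theorem 3.1 are in Appendices A.1 and A.2.

**Remark 3.4 (Whole rules, rounding and computation).** Suppose $\mathcal D$ is uniform and $|\mathcal X|\ge16n/\epsilon$. Each docket may then be a random ordering of all of $\mathcal X$. The proof uses the sampled cases only through Hoeffding's inequality, which also holds without replacement [Hoeffding 1963], and it uses only the lower bound on $k$. Each query is now a comparison of two actual rules. Its $\kappa$ and $r$ are $|\mathcal X|$ times Flanigan and Si's rule-level quantities.

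To obtain a deterministic rule, draw its output at each $x$ independently from $p(\cdot\mid x)$. By the sub-Gaussian maximal inequality, the expected loss is at most $\big(\frac12\log(2g)\sum_x\mathcal D(x)^2\big)^{1/2}$. The result need not belong to $\Pi$.

When $\Pi$ contains all rules, $\lambda_t$ factorizes over cases. The algorithm then stores one score per case-output pair and runs in polynomial time.

### 3.3 What if only one decision may change?

Call a docket comparison *single-case* if $y$ and $y'$ differ in at most one position. This is a local comparison with its context displayed. Reliability alone does not make such queries sufficient.

**Proposition 3.5.** *There are two concave priority models with the same $\operatorname{sign}\kappa$ on every single-case query, such that every randomized rule has regret at least $1/12$ in one of them.*

*Proof.* Take two equally likely cases, outputs $\{0,1\}$, and let $\Pi$ contain all rules. Let $z_i$ be the frequency of "case $i$ with output 1", and set
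$$W_\pm(z)=-\tfrac13|z_1-z_2|\pm\tfrac16(z_1+z_2).$$
When one decision changes, the first term contributes $\pm\frac13$ to $\kappa$, and so determines its sign. The optimal values are $\frac16$ and $0$, while $W_++W_-\le0$. The two regrets therefore sum to at least $\frac16$. ∎

Logistic noise supplies the missing magnitudes. It also lets the learner cancel the effect of conflict exactly.

**Theorem 3.6.** *Fix any concave priority model and finite class $\Pi$. Suppose answers to docket comparisons are drawn independently from the baseline model, with the logistic link and known $\beta$. The thresholds $\tau_r$ and $\tau_\kappa$ may be unknown. For all $k,T\ge1$, some learner asks at most $C_\beta T$ single-case queries of length $k$ in expectation, and returns a randomized rule $p$ with*
$$\mathbb E\operatorname{Regret}(p)\le11\sqrt{\frac{K\log(2g)}k}+C_\beta\sqrt{\frac{K\log|\Pi|}T}+2\tau_r.$$
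*Here $C_\beta$ depends only on $\beta$.*

*Proof sketch.* The log-odds of $\succ$ and $\prec$ differ by $2\beta\kappa$, whatever the conflict threshold. In a random context, the expected single-case evidence is an approximate supergradient of $U$. Its error is large only for rules that the draft rarely follows, and an exploration bonus compensates for this. Appendix A.3 gives the full proof. ∎

## 4 Limits of Docket Comparisons

All results in this section use two outputs and apply to adaptive, randomized learners. Their proofs are in Appendix B.

### 4.1 Would a separable priority need fewer queries?

One might expect exact comparisons of long dockets to permit a fast binary search. In the worst case they do not.

**Theorem 4.1.** *Let $0<\epsilon\le1/20$ and let $R\ge\epsilon^{-C}$ be an integer. There are a task and a class $\Pi$ of at most $R$ rules with the following property. For every learner asking fewer than $c\log R/\epsilon^2$ docket comparisons of any length, some single separable priority, reported exactly as $A=\operatorname{sign}\kappa$, makes its regret exceed $\epsilon$ with probability at least $3/4$.*

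This respondent is $(0,0,0)$-reliable. So, in the stated range, Theorem 3.1 matches the worst-case query complexity of the separable, noiseless special case up to a constant.

### 4.2 Can reporting conflict remove the accuracy floor?

Call the person a *noiseless reporter* if she announces her latent state, with $\tau_r=0$ and $\tau_\kappa=\tau\in(0,1]$. When $r=0$, she gives a fixed answer. In the next two theorems, $\Pi$ contains all rules.

**Theorem 4.2.** *For a noiseless reporter, the following hold with separable priorities and dockets of any length.*

*(a) Two priority models produce identical answers, and every randomized rule has regret at least $\tau/4$ in one of them.*

*(b) For $0<\epsilon\le1/8$, there is a task with $O(\epsilon^{-2}\log(1/\epsilon))$ cases with the following property. For every learner asking at most $\frac1{30}\exp(2^{-15}\tau^2/\epsilon^2)$ queries, there is a priority model in which, with probability at least $4/5$, some rule beats the learner's output by at least $\epsilon$ on every priority.*

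Part (a) shows that the condition on $\tau$ in Theorem 3.1 is tight up to a logarithm when $K=2$.

Part (b) qualifies the benefit of indecision reports seen in Flanigan and Si's simulations, where the priorities are known. Suppose the person in part (b) instead resolved each conflict according to $\operatorname{sign}\kappa$. Theorem 3.1 would then avoid such a dominated rule with $O(\epsilon^{-4}\log(1/\epsilon))$ queries. With unknown priorities, noiseless conflict reports can therefore be exponentially less useful than correctly resolved forced choices.

### 4.3 Could the dockets be shorter?

**Theorem 4.3.** *Suppose $Ck^2\le g\le e^k$. There are two egalitarian priorities with $g$ recipients that give the same value to every decided docket of length at most $k$. Every randomized rule has regret at least $c\sqrt{\log g/k}$ under one of them.*

This obstruction persists with unlimited data. For two outputs and this range of $g$, it matches the first term of Theorem 3.6. It also shows that the factor $\log g$ in the docket length of Theorem 3.1 cannot be dropped.

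## 5 Discussion

For concave priorities, finding a good rule does not require recovering the priorities. Algorithm 1 never represents the groups the person cares about or the way she trades them off. Its scores are even separable. Inseparability enters through the context, which changes with the draft and so changes which decisions she favors.

The results have limits. They count comparisons, and a long docket takes more effort than a single case. The constants and the $\epsilon^{-5}$ term in Theorem 3.1 are far from practical, and we do not know the optimal docket length under reliability alone. The resolution $\sigma$ is measured in units of one case, so the theorem does not cover a person whose imprecision grows in proportion to docket length. Whether people judge sampled dockets as Definition 2.3 supposes is an empirical question. Nonconcave priorities are outside the theorem, and the optimal dependence on $K$ remains open.

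## References

- S. Agrawal, N. Devanur and L. Li. 2016. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. *COLT*.
- R. Ahlswede and P. Gács. 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability* 4.
- M. Ajtai, V. Feldman, A. Hassidim and J. Nelson. 2009. Sorting and selection with imprecise comparisons. *ICALP*.
- N. Alon and R. Yuster. 1995. The 123 theorem and its extensions. *Journal of Combinatorial Theory A* 72.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.
- O. Catoni. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques* 48.
- E. M. Chayti, T. El Bakkali and O. Saadi. 2026. Nonsmooth nonconvex optimization from noisy comparisons: unbiased gap estimation and the price of preference feedback. arXiv:2602.05622.
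- B. Flanigan and M. Si. 2026. Internal pluralism and the limits of pairwise comparisons. arXiv:2607.02672.
- A. Geoffrion, J. Dyer and A. Feinberg. 1972. An interactive approach for multi-criterion optimization, with an application to the operation of an academic department. *Management Science* 19.
- U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. 2019. Communication complexity of estimating correlations. *STOC*.
- G. Hiranandani, J. Mathur, H. Narasimhan, M. Milani Fard and O. Koyejo. 2021. Optimizing black-box metrics with iterative example weighting. arXiv:2102.09492.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- K. Jamieson, R. Nowak and B. Recht. 2012. Query complexity of derivative-free optimization. arXiv:1209.2434.
- Y. Li, P. Long and A. Srinivasan. 2001. Improved bounds on the sample complexity of learning. *JCSS* 62.
- S. Muroga. 1971. *Threshold Logic and Its Applications*. Wiley.
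- Y. Plan and R. Vershynin. 2013. Robust 1-bit compressed sensing and sparse logistic regression. *IEEE Transactions on Information Theory* 59.
- P. Richtárik and A. Mahran. 2026. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
- A. Saha, T. Koren and Y. Mansour. 2021. Dueling convex optimization. *ICML*.
- B. van Opheusden, L. Acerbi and W. J. Ma. 2020. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Computational Biology* 16.
- Q. Zhang and L. Ying. 2025. Sign-SZPO: provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066.

## A Supplemental Materials from Section 3

### A.1 Proof of Lemma 3.3

Given $x$, the summands of $L$ are independent and centered. Each has absolute value at most $K$ and second moment at most $2K$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\mathbb EL^2\le2Kn,\qquad \mathbb Ee^{sL}\le e^{2Kns^2}\quad\text{for }|s|\le1/K.\tag{3}$$
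These bounds hold for every $F$ and $p$.

Let $\mathcal H$ consist of $x$ and the outputs outside the bundle. Given $\mathcal H$, each $\Delta_j$ has mean zero by symmetry. It is a function of $2n$ independent outputs, each of which changes it by at most one. The same is true of $\kappa$. The bounded-differences inequality gives
$$\mathbb Ee^{s\Delta_j}\le e^{ns^2/4}\quad\text{for all }s,\qquad \mathbb E\kappa^2\le n/2.\tag{4}$$

**Step 1: A typical event.** Write $\hat\mu=\hat\mu(x,y)$ and $\theta=\theta(\hat\mu)$. For $i\le n$, put
$$\ell_i=K\mathbf 1\{y_i=F(x_i)\},\qquad \xi_i=\psi(x_i,F(x_i))-\sum_ap(a\mid x_i)\psi(x_i,a),$$
and let $\Xi=\sum_{i\le n}\ell_i\xi_i$. Let $\mathcal G$ be the event that
$$\Big\|\frac\Xi n-\big(\mu(F)-\mu(p)\big)\Big\|\le\frac\epsilon8,\qquad \sum_{i\le n}\ell_i\le2n,\qquad \|\hat\mu-\mu(p)\|\le\frac\epsilon8,$$
$$|L|\le\sqrt{Kn\Lambda},\qquad r\le\sqrt{n\Lambda}.$$

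Given $x$, the $\ell_i$ are independent, with mean one, second moment $K$, and maximum $K$. Apply Bernstein's inequality to $\sum(\ell_i-1)\xi_i$ and $\sum(\ell_i-1)$, and Hoeffding's inequality to $\sum\xi_i$. For the third condition, the bundle contributes at most $n/k\le\epsilon/16$, and Hoeffding's inequality controls the rest.

Each of the first three conditions thus fails with probability at most $Cg\,e^{-cn\epsilon^2/K}$. This is at most $e^{-\Lambda}$ when $C_2$ is large.

By (3) with $s=\pm\sqrt{\Lambda/(16Kn)}$, the fourth condition fails with probability at most $2e^{-\Lambda/8}$. By convexity and (4),
$$\mathbb Ee^{sr}\le\sum_j\omega_j\mathbb Ee^{s|\Delta_j|}\le2e^{ns^2/4},$$
so the fifth fails with probability at most $2e^{-\Lambda}$. Hence
$$\delta:=\Pr(\mathcal G^c)\le7e^{-\Lambda/8}.$$

On $\mathcal G$, inequality (1) gives
$$\frac{\langle\theta,\Xi\rangle}n\ge\langle\theta,\mu(F)-\hat\mu\rangle-\frac\epsilon4\ge U(F)-W(\hat\mu)-\frac\epsilon4\ge\frac\epsilon2.\tag{5}$$

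**Step 2: The band of unreliable answers.** Set
$$w=\frac{\epsilon\sqrt n}{80\sqrt{K\Lambda}},\qquad \pi=\Pr(|\kappa|\le w/2).$$
For large $C_2$, we have $\max\{144/\epsilon,\,2\sigma\}\le w\le\sqrt n$. The hypothesis on $\tau$, with $c$ small, gives $w\ge2\tau\sqrt{n\Lambda}$. Therefore $w\ge\tau r+\sigma$ on $\mathcal G$.

Given $\mathcal H$, the variable $\kappa$ is the difference of two independent copies of one random variable. Applying Lemma 3.2 conditionally and then averaging yields
$$\Pr(|\kappa|\le w)\le5\pi,\qquad \Pr(|\kappa|\le2w)\le9\pi,\qquad \pi\ge\frac w{14\sqrt n}.\tag{6}$$
For the last bound, (4) gives $\Pr(|\kappa|\le\sqrt n)\ge\frac12$. We then take $J=\lceil2\sqrt n/w\rceil$, for which $2J+1\le7\sqrt n/w$.

**Step 3: The signal from a smoothed answer.** Define
$$\varphi(t)=\int_0^t\frac2w\Big(1-\frac{|s|}w\Big)_+ds.$$
This function is nondecreasing and equals $\operatorname{sign}t$ for $|t|\ge w$. Its derivative is at most $2/w$, is at least $1/w$ on $[-w/2,w/2]$, and is $(2/w^2)$-Lipschitz. Since $w\ge1$, for $|d|\le1$ we have
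$$\varphi(t)-\varphi(t-d)\ge\varphi'(t)\,d-w^{-2}\mathbf 1\{|t|\le2w\}.\tag{7}$$

Let $\kappa^{i\to a}$ be the value of $\kappa$ after $y_i$ is replaced by $a$. It does not depend on $y_i$. Averaging over $y_i$ shows that
$$\mathbb E\big[\varphi(\kappa)Kp(y_i\mid x_i)\big]=\mathbb E\sum_ap(a\mid x_i)\varphi(\kappa^{i\to a})=\mathbb E\Big[\ell_i\sum_ap(a\mid x_i)\varphi(\kappa^{i\to a})\Big].$$
Consequently,
$$\mathbb E[\varphi(\kappa)L]=\sum_{i\le n}\mathbb E\Big[\ell_i\sum_ap(a\mid x_i)\big(\varphi(\kappa)-\varphi(\kappa^{i\to a})\big)\Big].$$

By (1), $\kappa^{i\to a}\le\kappa-d_{ia}$, where $d_{ia}=\langle\theta,\psi(x_i,y_i)-\psi(x_i,a)\rangle\in[-1,1]$. When $\ell_i\ne0$, we have $\sum_ap(a\mid x_i)d_{ia}=\langle\theta,\xi_i\rangle$. Monotonicity of $\varphi$ and (7) now give
$$\mathbb E[\varphi(\kappa)L]\ge\mathbb E\Big[\varphi'(\kappa)\langle\theta,\Xi\rangle-w^{-2}\mathbf 1\{|\kappa|\le2w\}\sum_{i\le n}\ell_i\Big].$$
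Outside $\mathcal G$, the integrand is at least $-3Kn/w$. On $\mathcal G$, use (5), (6) and $w\ge144/\epsilon$. This gives
$$\mathbb E[\varphi(\kappa)L]\ge\frac{\epsilon n}{2w}(\pi-\delta)-\frac{18n\pi}{w^2}-\frac{3Kn\delta}w\ge\frac{3\epsilon n\pi}{8w}-\frac{4Kn\delta}w.\tag{8}$$

**Step 4: The actual answer.** We bound $\mathbb E|(A-\varphi(\kappa))L|$ on three events.

- On $\mathcal G\cap\{|\kappa|\le w\}$, the contribution is at most $10\pi\sqrt{Kn\Lambda}=\epsilon n\pi/(8w)$, by (6).
- On $\mathcal G\cap\{|\kappa|>w\}$, reliability applies and $\varphi(\kappa)=\operatorname{sign}\kappa$. The contribution is at most $2\zeta\sqrt{2Kn}$, by (3).
- On $\mathcal G^c$, it is at most $2\sqrt{2Kn\delta}$, by Cauchy–Schwarz.

Subtract these from (8) and use the last bound in (6):
$$\frac{\mathbb E[AL]}{\sqrt n}\ge\frac\epsilon{56}-\frac{320K^{3/2}\Lambda^{1/2}\delta}\epsilon-2\sqrt{2K}\,\big(\zeta+\sqrt\delta\big).$$
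Recall that $\delta\le7(\epsilon/K)^{C_1/8}$. For large $C_1$ and small $c$, the subtracted terms total at most $\epsilon/200$. Since $\frac1{56}-\frac1{200}>\frac1{100}$, the lemma follows. ∎

### A.2 Proof of Theorem 3.1

Let $F^*$ maximize $U$ over $\Pi$. Write $L_t(F)$ for the variable $L$ in round $t$, and put $G_t(F)=A_tL_t(F)/\sqrt n$. Let $\mathbb E_t$ denote expectation given the earlier rounds.

**Many drafts are good.** The increment of $S(F)$ differs from $G_t(F)$ by a term that does not depend on $F$. Thus $\lambda_t(F)\propto\exp(\eta\sum_{s<t}G_s(F))$. Also $\sum_F\lambda_t(F)G_t(F)=0$, by the definition of $p_t$.

Use $e^u\le u+2\cosh u-1$, the bound $|A_t|\le1$, and (3). These give
$$\mathbb E_t\sum_F\lambda_t(F)e^{\eta G_t(F)}\le2e^{2K\eta^2}-1\le e^{4K\eta^2}.$$
Iterating, $\mathbb E\sum_F\exp(\eta\sum_tG_t(F))\le|\Pi|e^{4K\eta^2T}$. By Markov's inequality, with probability at least $0.95$,
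$$\sum_tG_t(F^*)\le\frac{\log(20|\Pi|)}\eta+4K\eta T.$$

The martingale $\sum_t(G_t(F^*)-\mathbb E_tG_t(F^*))$ has variance at most $2KT$. Its absolute value is therefore at most $\sqrt{40KT}$ with probability at least $0.95$. For large $C_3$, these two events imply
$$\frac1T\sum_t\mathbb E_tG_t(F^*)\le\frac\epsilon{400}.$$

Call round $t$ *good* if $\operatorname{Regret}(p_t)<\epsilon$, and let $f$ be the fraction of good rounds. In other rounds, Lemma 3.3 gives $\mathbb E_tG_t(F^*)\ge\epsilon/100$. In good rounds, (3) gives $\mathbb E_tG_t(F^*)\ge-\sqrt{2K}$. Hence
$$(1-f)\frac\epsilon{100}-f\sqrt{2K}\le\frac\epsilon{400},\qquad\text{so}\qquad f\ge\frac\epsilon{200\sqrt K}.$$

**The tournament finds a nearly good draft.** Given the above, each of the following fails with probability at most $0.05$.

1. Some sampled draft is good. The failure probability is at most $e^{-fB}\le e^{-3}$.
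2. Each candidate's docket statistics lie within $\epsilon/8$ of its population statistics. This follows from Hoeffding's inequality and a union bound over $gB$ coordinates.
3. Every tournament query with $|\kappa|>\tau r+\sigma$ is answered correctly. The failure probability is at most $B^2\zeta$.

Suppose all three hold. Since $r\le k$, the winner of any match has docket value $W(\hat\mu)$ at most $\tau+\sigma/k\le\epsilon/8$ below the loser's.

A candidate with the most wins reaches every other candidate by a chain of at most two wins. Otherwise some rival would beat both it and everyone it beats, and would have more wins. Apply this to a good candidate. The returned draft has regret at most
$$\epsilon+2\cdot\frac\epsilon8+2\cdot\frac\epsilon8\le2\epsilon.$$
The total failure probability is at most $1/4$. The number of queries is $T+\binom B2=O(K\log|\Pi|/\epsilon^2)$. ∎

### A.3 Proof of Theorem 3.6

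**Step 1: Estimating $\kappa$.** We use inverse binomial sampling [van Opheusden, Acerbi and Ma 2020]. Chayti, El Bakkali and Saadi [2026] also use unbiased estimates of utility gaps in optimization.

Ask the query once. If the answer is indifference, return $\hat\kappa=0$. In that case $|\kappa|\le r<\tau_r$.

Otherwise, for a set $E$ of answers, repeat the query until the answer lies in $E$. If this takes $N$ failures, put $H(E)=\sum_{i=1}^N1/i$. Then
$$\mathbb EH(E)=\sum_{i\ge1}\frac{(1-\Pr E)^i}i=-\log\Pr E.$$
By (2) with the logistic link,
$$\hat\kappa=\frac{H(\text{not}\succ)-H(\succ)-H(\text{not}\prec)+H(\prec)}{2\beta}$$
has mean $\kappa$.

A single-case query has $r\le1$, so each of the four events has probability at least $1/(1+e^{2\beta})$. The expected number of repetitions and $\mathbb E\hat\kappa^2$ are thus bounded in terms of $\beta$. In all cases, the bias is at most $\tau_r$.

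**Step 2: Context gives an approximate supergradient.** Put $\rho=\log(2g)/k$. Let $\Gamma_p(p')$ be the expectation of $kW(\hat\mu)$ when the cases are drawn independently from $\mathcal D$, the first $k-1$ are decided by $p$, and the last is decided by $p'$. For $p$ with full support, we claim that
$$\Gamma_p(F)-\Gamma_p(p)\ge U(F)-U(p)-4\sqrt{2\rho\chi},\qquad\text{where }\chi=\mathbb E_x\frac1{p(F(x)\mid x)}.\tag{9}$$

Decide all $k$ cases by $p$. Write $\psi_i=\psi(x_i,y_i)$, $\theta=\theta(\hat\mu)$, and $\ell_i=\mathbf 1\{y_i=F(x_i)\}/p(y_i\mid x_i)$. Let $\psi'$ be an independent copy of $\psi_k$. By (1),
$$\Gamma_p(F)-\Gamma_p(p)=k\,\mathbb E\Big[\ell_k\Big(W(\hat\mu)-W\big(\hat\mu+\tfrac{\psi'-\psi_k}k\big)\Big)\Big]\ge\mathbb E\big[\ell_k\langle\theta,\psi_k-\mu(p)\rangle\big].$$
By exchangeability, the last expression equals $\mathbb E\langle\theta,\Xi\rangle$, where $\Xi=\frac1k\sum_i\ell_i(\psi_i-\mu(p))$. Using (1) again, it is at least
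$$U(F)-\mathbb EW(\hat\mu)-\mathbb E\|\Xi+\hat\mu-\mu(F)\|.$$

Jensen's inequality gives $\mathbb EW(\hat\mu)\le U(p)$. The vector inside the norm is the centered average of the independent vectors $(\ell_i+1)(\psi_i-\mu(p))$. Their squared norms have mean at most $\chi+3\le4\chi$. Symmetrization and the sub-Gaussian maximal inequality bound the expected norm by $2\sqrt{2\rho\cdot4\chi}$. This proves (9).

**Step 3: The learner.** Let $\gamma=\sqrt{K\rho}$. Regret never exceeds one, so we may assume $\gamma\le\frac12$.

Maintain weights $\lambda_t$ on $\Pi$, initially uniform, and let $\bar p_t$ be their mixture. Put $p_t=(1-\gamma)\bar p_t+\gamma/K$. In round $t$, draw $k$ cases and decide the first $k-1$ by $p_t$. Compare a uniform output $y_k$ with output $1$ at the last case, obtaining $\hat\kappa$. Set
$$G_t(F)=K\hat\kappa\,\mathbf 1\{y_k=F(x_k)\}+\frac{\gamma/K}{p_t(F(x_k)\mid x_k)},\qquad \bar G_t=\sum_F\lambda_t(F)G_t(F).$$
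The second term, the bonus, is at most one. Hence $\mathbb E_tG_t(F)^2\le C_\beta K$.

Multiply each weight by $1+\eta G_t(F)+\eta^2G_t(F)^2/2$ and normalize, where $\eta=\sqrt{\log|\Pi|/(KT)}$. This device for unbounded gains is in the style of Catoni [2012]. For every real $u$, we have $\log(1+u+u^2/2)\ge u-u^2/2$. Comparing the weight of the best rule $F^*$ with the total weight therefore gives
$$\sum_t\big(G_t(F^*)-\bar G_t\big)\le\frac{\log|\Pi|}\eta+\frac\eta2\sum_t\Big(G_t(F^*)^2+\sum_F\lambda_t(F)G_t(F)^2\Big).$$
After enlarging $C_\beta$, the right side has expectation at most $C_\beta\sqrt{KT\log|\Pi|}$.

For the left side, the first term of $G_t(F)$ has conditional mean within $\tau_r$ of $\Gamma_{p_t}(F)$ minus a constant that does not depend on $F$. The $\lambda_t$-average of the bonus is at most $\gamma/(1-\gamma)\le2\gamma$. Also $|\Gamma_{p_t}(\bar p_t)-\Gamma_{p_t}(p_t)|\le\gamma$. By (9),
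$$\mathbb E_t\big[G_t(F^*)-\bar G_t\big]\ge\operatorname{Regret}(p_t)-4\sqrt{2\rho\chi}+\frac{\gamma\chi}K-3\gamma-2\tau_r\ge\operatorname{Regret}(p_t)-11\gamma-2\tau_r.$$
The last step uses $4\sqrt{2\rho\chi}\le\gamma\chi/K+8\gamma$. Return $\frac1T\sum_tp_t$. The bound follows from the concavity of $U$. ∎

## B Supplemental Materials from Section 4

Throughout this appendix, $\mathcal X=[N]$ and $\mathcal D$ is uniform. When outputs are $\pm1$, we identify a randomized rule with its vector of means $p\in[-1,1]^N$. A query then has the difference vector $a$ given by $a_x=\sum_{i:x_i=x}(y_i-y_i')$.

For a uniform sign vector $v$ and any vector $a$, we have $\mathbb E\langle v,a\rangle^4\le3\|a\|_2^4$. The Paley–Zygmund inequality therefore gives
$$\Pr\big(|\langle v,a\rangle|\ge\|a\|_2/2\big)\ge3/16.\tag{10}$$
When the priority model is drawn at random, it suffices to consider deterministic learners.

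### B.1 Proof of Theorem 4.1

We use two published facts.

- If $(F_i,V_i)$ are independent pairs of uniform signs with correlation $\alpha$, then every function $Z$ of $V$ satisfies $I(Z;F)\le\alpha^2H(Z)$ [Ahlswede and Gács 1976].
- For $N\ge2$, halfspaces cut out at most $2^{N^2}$ subsets of $\{\pm1\}^N$ [Muroga 1971].

Set
$$\alpha=9\epsilon,\qquad T=\Big\lfloor\frac{\log R}{100\alpha^2}\Big\rfloor,\qquad N=\Big\lceil\frac{16(T+\log R)}{\alpha^2}\Big\rceil,\qquad b=R^{1/4}.$$
Given a planted rule $F^*$, draw independent signs $V_x$ with means $\alpha F^*(x)$. The priority is $U(p)=\frac12+\frac{\langle V,p\rangle}{2N}$, so the answer to a query is $\operatorname{sign}\langle V,a\rangle$.

Consider a learner with fewer than $T$ queries and output $p$. Append the test $\langle V,p\rangle\ge\alpha N/2$, and call a positive result *success*. We obtain a decision tree of depth at most $T$ in which each node has at most three children. Each answer restricts $V$ to an intersection of at most two halfspaces.

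A path in the tree defines nonempty cells $E_0\supseteq E_1\supseteq\cdots$, where $E_0$ is the whole cube. Let $\nu$ be the uniform measure on the cube, and put
$$Q_t(F)=\frac{\Pr(V\in E_t\mid F^*=F)}{\nu(E_t)}.$$
Say that a *crossing* occurs if $Q_t(F^*)>b$ for some $t$ on the realized path.

**Step 1: A uniformly random planted rule.** First let $F^*$ be uniform on the cube. Then $V$ is uniform too, and the transcript $Z$ satisfies $I(Z;F^*)\le\alpha^2T\log3$.

If $F^*$ and $V$ were independent, $Q_t(F^*)$ would be a nonnegative martingale with mean one. A crossing would then have probability at most $1/b$. Data processing for relative entropy, applied to the crossing event, gives
$$\Pr(\text{crossing})\le\frac{\alpha^2T\log3+\log2}{\log b}\le0.1$$
when $C$ is large.

**Step 2: A small class that works for every learner.** For a path $P=(E_0,\dots,E_t)$ with $t\ge1$, define
$$f_P(F)=\frac{\Pr(V\in E_t\mid F^*=F)}{\nu(E_{t-1})}\;\mathbf 1\{t\text{ is the first index with }Q_t(F)>b\}.$$
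Then $0\le f_P\le b$, because the fraction is at most $Q_{t-1}(F)$. Across all learners, there are at most $2^{4N^2T}$ paths.

Draw $R$ rules independently and uniformly, and put $\gamma=2N\sqrt{T/R}$. By Hoeffding's inequality, the sample mean of $f_P$ exceeds its uniform mean by more than $b\gamma$ with probability at most $e^{-8N^2T}$. Some sample therefore avoids this for every path. Let $\Pi$ be that sample, and now draw $F^*$ uniformly from its $R$ entries.

For any distribution of $F^*$, the crossing probability equals $\sum_P\nu(E_{t-1})\,\mathbb Ef_P(F^*)$, summed over the paths from the root of the tree. At each depth, the coefficients sum to at most three. By Step 1,
$$\Pr(\text{crossing})\le0.1+3Tb\gamma=0.1+6NT^{3/2}R^{-1/4}\le0.2,$$
where the last inequality holds for $R\ge\epsilon^{-C}$ with $C$ large.

**Step 3: Success without a crossing is rare.** The learner has at most $3^T$ possible outputs. By Hoeffding's inequality, the successful leaves have total $\nu$-measure at most $3^Te^{-\alpha^2N/8}\le R^{-2}$. Success without a crossing therefore has probability at most $bR^{-2}$.

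Finally, $\langle V,F^*\rangle\ge3\alpha N/4$ except with probability $e^{-\alpha^2N/32}\le R^{-1/2}$. So, with probability at least $3/4$, this inequality holds and the test fails. The regret then exceeds $\alpha/8>\epsilon$. ∎

### B.2 Proof of Theorem 4.2

**(a)** Let $z$ be the frequency of output $1$. Take priorities $z$ and $1-z$, with weights $\frac12\pm\frac\tau4$ and $\frac12\mp\frac\tau4$. In both models $|\kappa|=\tau r/2$, so every query with $r>0$ produces conflict. The regrets of any randomized rule in the two models sum to $\tau/2$.

**(b)** Let $\alpha=8\epsilon$, $J=\lceil\tau^2/\alpha^2\rceil$ and $N=\lceil C\alpha^{-2}\log(2J)\rceil$. Draw $F^*,v_1,\dots,v_J$ independently and uniformly from $\{\pm1\}^N$. Give equal weights to the $2J$ priorities
$$u_{j,\pm}(p)=\frac12+\frac{\langle\alpha F^*\pm v_j,\;p\rangle}{4N}.$$
If $a=0$, the answer does not depend on the model. Otherwise,
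$$\kappa=\frac\alpha4\langle F^*,a\rangle,\qquad r\ge\frac1{4J}\sum_j|\langle v_j,a\rangle|.$$

By (10) and Hoeffding's inequality, at least $J/8$ of these terms are at least $\|a\|_2/2$, except with probability $e^{-J/128}$. In that case $r\ge\|a\|_2/64$. Also $|\kappa|<\tau\|a\|_2/64$, except with probability $2e^{-\tau^2/(512\alpha^2)}$. A fixed query with $a\ne0$ thus fails to produce conflict with probability at most $3\exp(-2^{-15}\tau^2/\epsilon^2)$.

Follow the branch of the learner on which all such queries produce conflict. Its queries and its output $p$ do not depend on the model. By a union bound, the learner follows this branch with probability at least $0.9$.

By the choice of $N$, with probability at least $0.9$ we have $|\langle F^*,p\rangle|\le N/4$ and $|\langle v_j,F^*-p\rangle|\le\alpha N/4$ for all $j$. On both events, every priority satisfies
$$u_{j,\pm}(F^*)-u_{j,\pm}(p)\ge\frac{\alpha N-\alpha N/4-\alpha N/4}{4N}=\epsilon.\qquad∎$$

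### B.3 Proof of Theorem 4.3

Let $J=\lfloor(\log g)/5\rfloor$, so that $1\le J\le k$. Put
$$s=\frac1{4\sqrt{\lceil k/J\rceil}}\ge c\sqrt{\frac{\log g}k}.$$
Take $N$ to be a sufficiently large constant multiple of $k$. Choose $S_1,\dots,S_{g-1}\subseteq[N]$ independently and uniformly. With probability greater than $\frac12$, Hoeffding's inequality gives
$$\mathcal D(S_i)\ge\tfrac12-\tfrac s2\quad\text{for all }i.\tag{11}$$

Fix a docket of length at most $k$, and let $f$ be the empirical distribution of its cases. For a uniform set $S$, we can write $f(S)=\frac12-\frac12\langle v,f\rangle$ with $v$ a uniform sign vector.

Split the support of $f$ into at most $J$ groups, each of size at most $\lceil k/J\rceil$. By (10), symmetry and Cauchy–Schwarz, a group contributes at least $2s$ times its mass to $\langle v,f\rangle$ with probability at least $3/32$. The groups are independent, so
$$\Pr\big(f(S)\le\tfrac12-s\big)\ge(3/32)^J\ge g^{-1/2}.$$

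There are at most $2^{N+k}$ multisets of at most $k$ cases. For $g\ge Ck^2$ with $C$ large, $2^{N+k}e^{-(g-1)/\sqrt g}<\frac12$. We can therefore fix sets that satisfy (11) and such that every docket of length at most $k$ has $f(S_i)\le\frac12-s$ for some $i$.

Let the outputs be $\{0,1\}$. Recipient $i<g$ has benefit $\mathbf 1\{x\in S_i\}$. Recipient $g$ has benefit $\frac12-s+\frac s2y$ in the first model, and $\frac12-s+\frac s2(1-y)$ in the second.

On every docket of length at most $k$, the minimum benefit is attained among the first $g-1$ recipients. The two egalitarian priorities therefore agree on all such dockets. On the population, (11) shows that the minimum is attained by recipient $g$. The regrets of any randomized rule in the two models sum to $s/2$, so one of them is at least $s/4$. ∎
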